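# Minimax Nonlinear Destriping of Pushbroom Images: Bounded-Variation Scenes Seen From a Random Pose

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper determines how accurately one $n\times n$ pushbroom image can be destriped without a statistical model of the scene. The scene is any fixed bounded function of bounded variation, viewed at a random position and heading. The detector responses are independent, nondecreasing, and correct on average, with bounded dynamic range and sub-Gaussian errors. They are otherwise arbitrary. An explicit estimator of linear cost has mean square error $O(n^{-3/4})$. No estimator has a better worst-case rate, even when the detectors differ only by Gaussian offsets. Already in that case, linear filtering, moment matching, and quantile matching cannot improve on $n^{-2/3}$. The rate $n^{-3/4}$ persists for stripes of along-track regularity $\alpha>1/4$. For $\alpha\le1/4$, with stripe laws allowed to depend on the scene and pose, the minimax rate is $n^{-(2-2\alpha)/(3-4\alpha)}$ up to logarithms. The main tool is a new inequality for trimmed means along parallel lines.**

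***Index Terms*—Calibration, destriping, minimax estimation, nonlinear detectors, total variation, wavelets.**

## I. Introduction

A pushbroom instrument records each image column with a different detector. No two detectors respond alike, so the image is striped. Self-calibration seeks to remove the stripes using the image alone. The difficulty is that the landscape also varies between columns, and its variations can be mistaken for detector errors.

Several families of methods exist. Filtering methods attenuate the frequencies occupied by the stripes [3]. Matching methods equalize the moments [4] or histograms [5], [6] of the columns. Variational methods exploit the regularity of the scene and the along-track smoothness of the stripes [7], [8].

Carfantan and Idier [1] introduced a maximum *a posteriori* (MAP) estimator for linear detectors. They proved consistency of the differences of log-gains for a fixed array and a growing number of rows. Their proof requires stationary ergodic increments of the log-scene, with an even unimodal density. In their simulations, edge-preserving criteria outperformed column averages. They also noted that most of their guarantees are lost when gains and offsets are both unknown. Multiscale [9] and affine [2] methods have since been developed.

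This leaves three questions. What accuracy can be guaranteed for a given landscape that is not a sample of a stationary process? How much is lost when the detectors are nonlinear? Are column averages inherently inferior? To our knowledge, no optimal rate has been established for a deterministic scene.

We answer these questions for scenes of bounded variation and independent detectors that are correct on average. The scene is fixed, and only the detector errors and the placement of the image on the ground are random, as in design-based stereology [16]. The optimal mean square error has order $n^{-3/4}$. This order is the same for unknown offsets and for unknown monotone responses with bounded dynamic range and sub-Gaussian errors. Methods based on column averages do not attain it.

The closest statistical results concern independent noise. For bounded variation, the optimal error is $n^{-2/3}$ on a line of $n$ samples [10], and $n^{-1}$, up to logarithms, on an $n\times n$ grid [11]. We borrow wavelet thresholding from that theory. Local medians were combined with wavelets in [12] to resist heavy-tailed noise, whereas here the outliers are the edges of the scene. Our key inequality starts from the classical gain of half a derivative for line integrals [13] and velocity averages [14]. That gain is an $L^2$ property, and it fails for gradients that are merely integrable. We show that trimming restores it.

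Section II gives the model and the limits of three classical approaches. Section III defines the estimator. Section IV states the optimal rates, proves the upper bounds, and deduces guarantees for the detector responses. The remaining proofs are in the Appendix.

## II. Problem Statement

Throughout, $n$ is a power of two. The letter $K$ denotes positive absolute constants, and $C$ denotes positive constants that depend only on the model parameters. Both may change from line to line.

### A. Image Formation

Let $\mathcal U_V$ be the set of scenes $u:\mathbb R^2\to[0,1]$ with total variation at most $V$. Such scenes may contain edges, small objects, and texture. They satisfy

$$\int|u(p+v)-u(p)|\,dp\le V|v|,\qquad v\in\mathbb R^2. \tag{1}$$

The image covers a unit square with corner $z$, rotated by $\theta$. The *pose* $(z,\theta)$ is uniform on $[0,1]^2\times[-\pi,\pi)$. With $R_\theta$ the rotation matrix, the perfect data are the pixel averages

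$$x_{r,c}=\int_{[0,1]^2}u\big(z+n^{-1}R_\theta((c,r)+w)\big)\,dw,\qquad 0\le r,c<n. \tag{2}$$

An isotropic optical blur can be absorbed into $u$, since it does not increase the total variation.

We observe $y=x+Z$. The *risk* of an estimator $\hat x$ is $\mathrm E\|\hat x-x\|^2$, where $\|x\|^2=n^{-2}\sum x_{r,c}^2$. The expectation is over the pose and $Z$, with $u$ fixed.

### B. Detector Model

A variable $X$ is *$\sigma$-sub-Gaussian* if $\mathrm Ee^{sX}\le e^{\sigma^2s^2/2}$ for all real $s$. It is then centered.

*Definition 1:* Let $0<\alpha\le1/2$. The error $Z$, whose law may depend on the scene and pose, belongs to $\mathcal D_\alpha(\sigma,\omega)$ if the following hold at every pose:

a) The columns of $Z$ are independent.

b) Every entry of $Z$ is $\sigma$-sub-Gaussian.

c) $Z=N+\varepsilon$, where the entries of $\varepsilon$ are centered and uncorrelated with variance at most $\sigma^2$, and

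$$\frac1{n^2}\sum_c\sum_{r<n-j}\mathrm E(N_{r+j,c}-N_{r,c})^2\le\omega^2(j/n)^{2\alpha},\qquad 1\le j<n. \tag{3}$$

The simplest example is that of *Gaussian offsets*: $Z_{r,c}=o_c$, with independent $o_c\sim\mathcal N(0,\sigma^2)$. This is the additive form to which gains are reduced in [1] by taking logarithms. It belongs to every $\mathcal D_\alpha(\sigma,\omega)$. Offsets that drift as fractional Brownian motions of index $\alpha$ in the time $r/n$ are also covered. So are nonlinear detectors.

*Proposition 1:* Let $u\in\mathcal U_V$ and $y_{r,c}=f_c(x_{r,c})+\varepsilon_{r,c}$, where the random functions $f_c$, the variables $\varepsilon_{r,c}$, and the pose are mutually independent. Assume that:

a) $f_c$ is nondecreasing on $[0,1]$, with $f_c(1)-f_c(0)\le B$;

b) $f_c(a)-a$ is $\sigma_1$-sub-Gaussian for each $a$, so that $\mathrm Ef_c(a)=a$;

c) $\varepsilon_{r,c}$ is $\sigma_2$-sub-Gaussian.

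Then $Z\in\mathcal D_{1/2}\big(\sqrt{\sigma_1^2+\sigma_2^2},\sqrt{BV}\big)$.

*Proof:* Only (3) needs checking, for $N_{r,c}=f_c(x_{r,c})-x_{r,c}$. If $a\le a'$, then $f_c(a')-f_c(a)$ lies in $[0,B]$ and has mean $a'-a$. Its variance is therefore at most $B(a'-a)$. The left side of (3) is thus at most $Bn^{-2}\sum|x_{r+j,c}-x_{r,c}|$, which is at most $BVj/n$ by (1) and (2). ■

The responses need not be continuous or invertible. For instance, each detector may be a one-bit comparator with an unknown threshold uniform on $[0,1]$. The condition $\mathrm Ef_c(a)=a$ extends the unit mean gain of [1]. Some such normalization is necessary, since a distortion shared by all detectors cannot be distinguished from the scene.

### C. Filtering and Matching Estimators

We consider three classes of estimators, all allowed to know the pose and the parameters.

- A *linear filter* is any affine function of $y$. The quadratic MAP estimator of [1], in additive form, is an example.
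- A *moment-matching* estimator has the form $\hat x_{r,c}=a_cy_{r,c}+b_c$, where $a_c,b_c$ are arbitrary functions of the means and variances of all the columns. This includes both empirical estimators of [1].
- A *quantile-matching* estimator replaces the value of rank $j$ in column $c$ by an arbitrary function of $j$, $c$, and the values of rank $j$ in all the columns. This includes midway equalization [6] with a prescribed window.

*Proposition 2:* Let $V,\sigma>0$, and assume Gaussian offsets. For large $n$, every estimator in these three classes has risk at least $C^{-1}n^{-2/3}$ for some $u\in\mathcal U_V$. If the pose is fixed instead of random, this holds for every estimator.

The proof is in Appendix I-C. The last assertion shows that some randomness of the pose is needed to do better.

## III. New Estimator

### A. Haar Coefficients and Interquartile Means

Let $S$ be a dyadic square of side $h\in\{2,4,\dots,n\}$. Let $d_S[y]$ be the average of $y$ over $S$, taken with sign $+$ on the left half and $-$ on the right half. Define $d'_S[y]$ and $d''_S[y]$ likewise, with the top–bottom and checkerboard sign patterns. With $\bar y$ the image mean, Parseval's identity reads

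$$\|y\|^2=\bar y^2+\sum_h\ \operatorname*{avg}_{S\text{ of side }h}\big(d_S^2+d_S'^2+d_S''^2\big).$$

For $v\in\mathbb R^q$ with empirical quantile function $Q_v$, the *interquartile mean* is $T(v)=2\int_{1/4}^{3/4}Q_v(p)\,dp$. Since sorting is an $\ell^1$ contraction,

$$T(v+a\mathbf 1)=T(v)+a,\qquad |T(v)-T(v')|\le\frac2q\sum_l|v_l-v'_l|. \tag{4}$$

We write $\operatorname{clip}_\tau$ for the projection of $\mathbb R$ onto $[-\tau,\tau]$.

### B. Correction Rule

Choose powers of two $1\le h_1<h_0\le n$, and a power of two $\ell_h\in[h,n]$ for each scale $h_1<h\le h_0$. The estimate $\hat x$ is obtained by modifying the Haar coefficients of $y$ as follows.

*Coarse scales, $h>h_0$.* Keep all coefficients, and keep $\bar y$.

*Fine scales, $h\le h_1$.* Replace each coefficient $d$, of any of the three types, by $d-\operatorname{clip}_\tau(d)$, with $\tau=\sigma\sqrt{2\log n/h}$.

*Intermediate scales, $h=2^{-m}h_0>h_1$ with $m\ge0$.* Keep $d'_S$ and $d''_S$. Split the image into bands of $\ell_h$ rows. In each band, the squares of side $h$ form $n/h$ vertical *stacks* of $q=\ell_h/h$ squares. Process each band in three steps.

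1. For stack $i$, compute the interquartile mean $t_i[y]$ of its $q$ coefficients $d_S[y]$.
2. Put $J=\min(4^m,n/h)$. For each dyadic interval $I$ of $2L\le J$ stacks, let $\psi_I$ equal $+1$ on its left half, $-1$ on its right half, and $0$ elsewhere. With $e_I(t)=(2L)^{-1}\sum_i\psi_I(i)t_i$, compute
$$\hat s=\sum_I\operatorname{clip}_{\tau_L}\big(e_I(t[y])\big)\,\psi_I,\qquad \tau_L=\sigma\sqrt{\frac{2m}{Lh}}. \tag{5}$$
3. Subtract $\hat s_i$ from every $d_S[y]$ in stack $i$.

Step 1 discards the edges that cross a stack. It also creates a bias, because no symmetry of the scene increments is assumed. We shall see that this bias varies slowly across stacks, so it nearly cancels in the differences of Step 2.

### C. Tuning and Computation

Let $[a]_2$ be the largest power of two not exceeding $a$. Fix $\eta>0$, for example $\eta=1$, and take

$$h_0=[\eta n^{3/4}]_2,\quad h_1=\Big[\frac{\sqrt n}{\log^2n}\Big]_2,\quad \ell_h=\Big[\min\big\{n,\max\big(h,\,n4^{-m}(m+1)^8\big)\big\}\Big]_2. \tag{6}$$

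The estimator then requires only $\sigma$. It uses neither $V$, $\alpha$, $\omega$, the pose, nor the law of the responses. The Haar transforms cost $O(n^2)$ operations, and the sorts cost $O(n^2h_1^{-2}\log n)$. The total is linear in the number of pixels.

## IV. Convergence Properties

### A. Convergence Results

In both theorems, the size of $n$ required depends only on the fixed parameters.

*Theorem 1:* Let $V,\sigma>0$, $\omega\ge0$, and $1/4<\alpha\le1/2$. For large $n$, the estimator tuned by (6) satisfies

$$\mathrm E\|\hat x-x\|^2\le K_\alpha\Big(\frac{\sigma^2+\omega^2}{\eta}+\eta\sigma V\Big)n^{-3/4} \tag{7}$$

for every $u\in\mathcal U_V$ and every $Z\in\mathcal D_\alpha(\sigma,\omega)$, where $K_\alpha$ depends only on $\alpha$. Conversely, under Gaussian offsets, every estimator $\tilde x$, even one that knows the pose, satisfies

$$\sup_{u\in\mathcal U_V}\mathrm E\|\tilde x-x\|^2\ge K^{-1}\sigma^{3/2}V^{1/2}n^{-3/4}. \tag{8}$$

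Thus all the nonlinear detectors of Proposition 1 can be corrected at the rate that is optimal for offsets alone. When $\omega\le\sigma$, the choice $\eta=\sqrt{\sigma/V}$ also matches the dependence of (8) on $\sigma$ and $V$.

The threshold $1/4$ cannot be lowered for these classes.

*Theorem 2:* Let $V,\sigma,\omega>0$, $0<\alpha\le1/4$, and $\gamma=(2-2\alpha)/(3-4\alpha)$. For large $n$,

$$C^{-1}n^{-\gamma}\le\inf_{\tilde x}\ \sup_{u\in\mathcal U_V,\ Z\in\mathcal D_\alpha(\sigma,\omega)}\mathrm E\|\tilde x-x\|^2\le Cn^{-\gamma}\log^{7/2}n.$$

The lower bound of Theorem 2 uses stripes attached to ground features, as Definition 1 permits. Both lower bounds are proved in Appendix I-B. We now prove the upper bounds.

### B. An Inequality for Trimmed Means Along Lines

Let $\mu=dz\,d\theta/2\pi$ on $\mathbb R^2\times[-\pi,\pi)$. For fixed $w$, the map $(z,\theta)\mapsto(z+R_\theta w,\theta)$ preserves $\mu$. Hence the corner of any given pixel, together with the heading, has density at most one with respect to $\mu$.

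Write $\mathbf a_\theta=R_\theta(1,0)$ and $\mathbf b_\theta=R_\theta(0,1)$ for the across-track and along-track directions. Let $\psi$ equal $+1$ on $[0,\frac12)\times[0,1)$, $-1$ on $[\frac12,1)\times[0,1)$, and $0$ elsewhere. For $\delta>0$, define

$$d(z,\theta)=\int u(z+\delta R_\theta w)\psi(w)\,dw,\qquad t(z,\theta)=T\big((d(z+l\delta\mathbf b_\theta,\theta))_{0\le l<q}\big).$$

*Proposition 3:* For all $u\in\mathcal U_V$, all integers $q,L\ge1$, and all $\delta,s>0$,

$$\mu\big\{|t(z+L\delta\mathbf a_\theta,\theta)-t(z,\theta)|>s\big\}\le K\,\frac{\delta V}{s}\sqrt{\frac Lq}. \tag{9}$$

The proof is in Appendix I-A. The point is the factor $\sqrt{L/q}$, which the ordinary mean does not provide. Indeed, let $u$ be the indicator of a disk of radius $\delta/10$, and let $L=1$. Neighboring ordinary means differ by order $1/q$ on a set of measure of order $q\delta^2$. This violates (9) by a factor of order $\sqrt q$.

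### C. Risk of the Estimator

*Proposition 4:* For any tuning allowed in Section III-B, any $u\in\mathcal U_V$, and any $Z\in\mathcal D_\alpha(\sigma,\omega)$, the risk is at most $K$ times

$$\frac{\sigma^2}{h_0}+\frac{\sigma^2}{h_1^2}+\frac{\sigma^2\log n}{n}+\frac{\sigma V\sqrt{h_1\log n}}{n}+\sum_{h_1<h\le h_0}\Big[\frac{\omega^2}{h}\Big(\frac{\ell_h}{n}\Big)^{2\alpha}+m^{5/2}\frac{\sigma Vh}{n\sqrt{\ell_h}}\Big], \tag{10}$$

where the sum is over $h=2^{-m}h_0$.

*Proof:* We use three elementary facts.

First, given the pose, any signed average of $Z$ over a rectangle of $w$ columns is $\sigma/\sqrt w$-sub-Gaussian. This follows from Jensen's inequality within each column and independence between columns.

Second, $|X-\operatorname{clip}_\tau(X+b)|\le(|X|-\tau)_++\min(|b|,2\tau)$. If $X$ is $\sqrt v$-sub-Gaussian and $b$ is fixed, integrating the tail of $X$ gives

$$\mathrm E\big(X-\operatorname{clip}_\tau(X+b)\big)^2\le8ve^{-\tau^2/(2v)}+2\min(|b|,2\tau)^2. \tag{11}$$

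Third, let $X_1,\dots,X_L\ge0$ have average $\bar X$ and satisfy $\Pr(X_i>s)\le\Lambda/s$ for all $s>0$. Whatever their dependence,

$$\mathrm E\min(\bar X,\tau)^2\le\tau\Lambda\big(4+2\log(1+L)\big). \tag{12}$$

This is a variant of the Stein–Weiss summation lemma [17]. To prove it, bound $\min(\bar X,\tau)$ by $Y_1+Y_2$, where $Y_1=\operatorname{avg}_i\min(X_i,\tau)$ and $Y_2=\min(\operatorname{avg}_i(X_i-\tau)_+,\tau)$. Jensen's inequality gives $\mathrm EY_1^2\le2\tau\Lambda$. Moreover, $Y_2^2\le\tau\operatorname{avg}_i\min((X_i-\tau)_+,L\tau)$, whose mean is at most $\tau\Lambda\log(1+L)$.

By Parseval's identity, the scales can be treated separately. Let $P_{a,b}$ denote averaging over the dyadic rectangles of $a$ rows and $b$ columns.

*1) Coarse and fine scales.* The coarse scales contribute $\mathrm E\|P_{h_0,h_0}Z\|^2\le\sigma^2/h_0$.

By (1) and the density bound on the pose, every coefficient of $x$ at scale $h$ has mean absolute value at most $hV/n$. By (11) with $v=\sigma^2/h$, a fine scale contributes at most

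$$K\Big(\frac{\sigma^2}{hn}+\frac{\sigma V\sqrt{h\log n}}{n}\Big).$$

The sum over $h\le h_1$ is covered by (10).

*2) Intermediate scales: variation within the stacks.* Fix $h$ and write $\ell=\ell_h$. Consider the orthogonal projection $\Pi=P_{h/2,h/2}-P_{\ell,h/2}$.

The sum of squared deviations of $\ell$ numbers from their mean equals $\ell^{-1}$ times the sum of their squared differences over unordered pairs. Hence (3) gives $\mathrm E\|N-P_{\ell,1}N\|^2\le\omega^2(\ell/n)^{2\alpha}$. Also, $\mathrm E\|P_{h/2,1}\varepsilon\|^2\le2\sigma^2/h$. Since the columns of $Z$ are independent and centered,

$$\mathcal E_h:=\mathrm E\|\Pi Z\|^2=\frac2h\,\mathrm E\|(P_{h/2,1}-P_{\ell,1})Z\|^2\le\frac{4\omega^2}{h}\Big(\frac\ell n\Big)^{2\alpha}+\frac{8\sigma^2}{h^2}. \tag{13}$$

Let $\zeta_i$ be the ordinary mean of $d_S[Z]$ over stack $i$. The coefficients $d_S[Z]-\zeta_i$, $d'_S[Z]$, and $d''_S[Z]$ describe the orthogonal projection of $Z$ onto a subspace of the range of $\Pi$. The error at scale $h$ is therefore at most

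$$\mathcal E_h+\mathrm E\operatorname{avg}_i(\zeta_i-\hat s_i)^2,$$

where the average runs over the stacks of all bands.

By (4), $t_i[y]=t_i[x]+\zeta_i+\rho_i$, with $\mathrm E\operatorname{avg}_i\rho_i^2\le4\mathcal E_h$. The map $t\mapsto\hat s$ in (5) is 1-Lipschitz in $\ell^2$, because the $\psi_I$ are orthogonal. Let $s^*$ be its value at $t[x]+\zeta$. The error at scale $h$ is then at most

$$9\mathcal E_h+2\,\mathrm E\operatorname{avg}_i(\zeta_i-s_i^*)^2.$$

*3) Intermediate scales: estimation of $\zeta$.* Expand $\zeta-s^*$ in the one-dimensional Haar basis. The means of $\zeta$ over intervals of $J$ stacks are not corrected. They contribute at most

$$\frac{\sigma^2}{Jh}\le\sigma^2\Big(\frac{2^{-m}}{h_0}+\frac1n\Big).$$

If $m=0$, nothing else remains. Otherwise, for an interval $I$ of length $2L$, condition on the pose and apply (11) with $X=e_I(\zeta)$, $v=\sigma^2/(2Lh)$, and $b=e_I(t[x])$. Since $\tau_L^2/(2v)=2m$, the first terms of (11) sum over dyadic $L$ to at most

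$$8\sigma^2e^{-2m}/h\le8\sigma^22^{-m}/h_0.$$

For the second terms, $|b|$ is bounded by the average of $L$ variables $|t_i[x]-t_{i+L}[x]|$. By (2), $t_i[x]$ is exactly the function $t$ of Section IV-B, evaluated at the corner of stack $i$ with $\delta=h/n$. Proposition 3 therefore allows us to use (12) with

$$\Lambda=K\frac{hV}{n}\sqrt{\frac{Lh}{\ell}}.$$

Since $L\le4^m$, we obtain

$$\mathrm E\min(|b|,2\tau_L)^2\le Km\,\tau_L\Lambda\le Km^{3/2}\frac{\sigma Vh}{n\sqrt\ell}.$$

There are at most $2m$ values of $L$. Summing over them, and then over $h$, gives (10). ■

*Proof of (7):* Under (6), the second, third, and fourth terms of (10) are $o(n^{-3/4})$. The first term in the brackets is at most

$$\omega^2h_1^{2\alpha-1}n^{-2\alpha}+\frac{\omega^2}{h_0}\,2^{(1-4\alpha)m}(m+1)^{16\alpha}.$$

The first part is $n^{-1/2-\alpha}$ up to logarithms, so its sum over the scales is $o(n^{-3/4})$. The second part is summable in $m$ because $\alpha>1/4$. The other term in the brackets is at most

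$$K\sigma Vh_0n^{-3/2}\,m^{5/2}\big(2^{-m}+(m+1)^{-4}\big),$$

which is also summable. Substituting $h_0$ gives (7). ■

*Proof of the upper bound in Theorem 2:* With $\beta=4/(1+4\alpha)$, take

$$h_0=[n^{3/4}]_2,\qquad h_1=[n^{(2-4\alpha)/(3-4\alpha)}]_2,\qquad \ell_h=[\max(h,n2^{-\beta m})]_2.$$

Both $\sqrt{h_1}/n$ and $h_1^{2\alpha-1}n^{-2\alpha}$ have order $n^{-\gamma}$, and $\gamma\le3/4$. The first four terms of (10) are thus $O(n^{-\gamma}\sqrt{\log n})$. Put

$$\kappa=1-2\alpha\beta=\beta/2-1=\frac{1-4\alpha}{1+4\alpha}\ge0.$$

Each bracket in (10) is at most $C(m+1)^{5/2}(n^{-\gamma}+n^{-3/4}2^{\kappa m})$. Since $2^m\le h_0/h_1\le Cn^{(1+4\alpha)/(12-16\alpha)}$, we have $n^{-3/4}2^{\kappa m}\le Cn^{-\gamma}$. There are $O(\log n)$ scales, and the bound follows. ■

### D. Practical Considerations

One often wants a correction table for each detector, so that the final image is not spatially filtered. Such tables can be extracted from $\hat x$ at no cost in risk.

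*Corollary 1:* In Proposition 1, suppose that $\varepsilon=0$ and that each $f_c$ is strictly increasing. Let $\hat\varphi_c$ minimize $\sum_r(\varphi(y_{r,c})-\hat x_{r,c})^2$ over nondecreasing functions $\varphi$. Then, for large $n$,

$$\frac1{n^2}\sum_{r,c}\mathrm E\big(\hat\varphi_c(y_{r,c})-f_c^{-1}(y_{r,c})\big)^2\le Cn^{-3/4}.$$

If $f_c(a)=g_ca+o_c$, the same holds for the affine least squares fit $\hat\varphi_c(y)=a_cy+b_c$. With $v_c$ the empirical variance of column $c$ of $x$, the residual gains and offsets then satisfy

$$\mathrm E\,\frac1n\sum_cv_c\big[(a_cg_c-1)^2+(a_co_c+b_c)^2\big]\le Cn^{-3/4}.$$

*Proof:* Each fit projects a column of $\hat x$ onto a closed convex set that contains the corresponding column of $x$. It cannot increase the error, so Theorem 1 applies.

In the affine case, put $G=a_cg_c-1$ and $O=a_co_c+b_c$. The mean square error in column $c$ is $v_cG^2+(G\bar x_c+O)^2$, where $\bar x_c$ is the column mean. This is at least $v_c(G^2+O^2)/3$, since $v_c$ and $\bar x_c$ lie in $[0,1]$. ■

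This provides a joint guarantee for gains and offsets, of the kind left open in [1]. The weight $v_c$ reflects the fact that a constant column cannot separate a gain from an offset.

The pose need not be exactly uniform. If its density with respect to $\mu$ is at most $A$, the same proof gives (7) with $AV$ in place of $V$. A heading spread uniformly over any fixed arc therefore suffices.

## V. Conclusion and Perspectives

For a scene of bounded variation seen from a random pose, the optimal destriping error has order $n^{-3/4}$. No stationarity, symmetry, or unimodality of the scene is required. Under the assumptions of Section II-B, monotone nonlinearities, pixel noise, and drift of regularity above $1/4$ leave this order unchanged. Linear filtering, moment matching, and quantile matching lose a power of $n$ even for offsets.

The rates are asymptotic. The constants in (6) were chosen for the proof, and the estimator has not been evaluated on satellite data. Proposition 2 does not cover edge-preserving MAP or variational methods at a random pose, and we have not determined their rates. Detectors with correlated responses are another natural extension.

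## Appendix I

### A. Proof of Proposition 3

By scaling, assume $\delta=1$. We may also assume that $u$ is smooth with $\int|\nabla u|\le V$. Indeed, mollification does not increase the total variation, the resulting functions $t$ converge pointwise, and Fatou's lemma transfers (9) to the limit. Norms below refer to $\mu$.

*1) Angular regularity.* We claim that

$$\|d\|_1\le V,\qquad\|\partial_\theta^2d\|_1\le KV. \tag{14}$$

The first bound follows from (1). For the second, write $p^\perp=R_{\pi/2}p$. Differentiating and changing variables gives

$$\partial_\theta d(z,\theta)=\int\nabla u(z+p)\cdot p^\perp\,\psi(R_{-\theta}p)\,dp.$$

The functions $\psi(R_{-\theta}\cdot)$ and $\psi(R_{-\theta'}\cdot)$ are supported in $|p|\le\sqrt2$ and differ on a set of area at most $K|\theta-\theta'|$. Hence

$$\int|\partial_\theta d(z,\theta)-\partial_\theta d(z,\theta')|\,dz\le KV|\theta-\theta'|,$$

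and Fatou's lemma gives (14).

Fix $\lambda>0$. Integration by parts on the circle yields

$$\|\partial_\theta\operatorname{clip}_\lambda(d)\|_2^2=\int\partial_\theta\operatorname{clip}_\lambda(d)\,\partial_\theta d\,d\mu=-\int\operatorname{clip}_\lambda(d)\,\partial_\theta^2d\,d\mu\le K\lambda V. \tag{15}$$

This is the truncation device used for elliptic equations with measure data [15].

*2) A linear averaging estimate.* For a function $F(z,\theta)$, periodic in $\theta$, set

$$\mathcal AF(z,\theta)=\frac1q\sum_{l=0}^{q-1}\big[F(z+L\mathbf a_\theta+l\mathbf b_\theta,\theta)-F(z+l\mathbf b_\theta,\theta)\big].$$

We show that

$$\|\mathcal AF\|_2^2\le K\frac Lq\,\|F\|_2\big(\|F\|_2+\|\partial_\theta F\|_2\big). \tag{16}$$

Under the Fourier transform in $z$, the operator $\mathcal A$ multiplies by

$$M(\xi,\theta)=(e^{\mathrm iL\xi\cdot\mathbf a_\theta}-1)D_q(\xi\cdot\mathbf b_\theta),\qquad D_q(v)=\frac1q\sum_{l=0}^{q-1}e^{\mathrm ilv}.$$

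Put $\rho=|\xi|$ and substitute $v=\xi\cdot\mathbf b_\theta$. Since $|e^{\mathrm ia}-1|^2\le4\min(1,|a|)$,

$$\int|M(\xi,\theta)|^2d\theta\le16\int_0^\rho|D_q(v)|^2W(v)\,dv,\qquad W(v)=\min\big(L,(\rho^2-v^2)^{-1/2}\big).$$

Split $[0,\rho)$ into consecutive intervals of length $2\pi$, the last possibly shorter. On each, $|D_q|^2$ has integral at most $2\pi/q$. On the last two intervals, use $W\le L$. On any other interval, $W$ is bounded by its mean over the next one, because it is nondecreasing. As $\int_0^\rho W\le\pi/2$, we obtain $\int|M|^2d\theta\le KL/q$ for every $\xi$.

Finally,

$$\sup_\theta|\hat F(\xi,\theta)|^2\le K\int\big(|\hat F|^2+|\hat F|\,|\partial_\theta\hat F|\big)d\theta.$$

Integration in $\xi$, the Cauchy–Schwarz inequality, and Plancherel's theorem give (16).

*3) From trimmed means to ordinary means.* For $v\in[-\lambda,\lambda]^q$, let $G_v(a)$ be the fraction of entries larger than $a$. Let $\Theta(p)$ be twice the length of $[0,p]\cap[\frac14,\frac34]$. Then $T(v)=-\lambda+\int_{-\lambda}^\lambda\Theta(G_v(a))\,da$. For two such vectors, it follows that

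$$T(v)-T(v')=2\int_0^1\int_{I_\vartheta}(G_v-G_{v'})(a)\,da\,d\vartheta,$$

where $I_\vartheta$ is the subset of $[-\lambda,\lambda]$ on which $\vartheta G_v+(1-\vartheta)G_{v'}\in[\frac14,\frac34]$.

This mixture is monotone, so $I_\vartheta$ is an interval. The $j$th Fourier coefficient of its indicator on $[-\lambda,\lambda]$ therefore has modulus at most $1/(1+|j|)$. Define

$$\chi_j(b)=\int_0^{\operatorname{clip}_\lambda(b)}e^{\mathrm i\pi ja/\lambda}\,da.$$

Parseval's identity gives

$$|T(v)-T(v')|\le2\sum_{j\in\mathbb Z}\frac1{1+|j|}\Big|\frac1q\sum_l\big(\chi_j(v_l)-\chi_j(v'_l)\big)\Big|. \tag{17}$$

We have $|\chi_j(b)|\le\min(|b|,2\lambda/(1+|j|))$. By (14) and (15),

$$\|\chi_j(d)\|_2^2\le\frac{2\lambda V}{1+|j|},\qquad\|\partial_\theta\chi_j(d)\|_2^2\le K\lambda V.$$

Thus (16) gives $\|\mathcal A\chi_j(d)\|_2\le K(\lambda VL/q)^{1/2}(1+|j|)^{-1/4}$.

Define $t^\lambda$ like $t$, with $\operatorname{clip}_\lambda(d)$ in place of $d$. Since $\sum_j(1+|j|)^{-5/4}$ converges, (17) and Minkowski's inequality imply

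$$\int|t^\lambda(z+L\mathbf a_\theta,\theta)-t^\lambda(z,\theta)|^2d\mu\le K\lambda VL/q.$$

*4) Removing the clipping.* If $t\ne t^\lambda$, more than a quarter of the $q$ entries exceed $\lambda$ in modulus. Their mean modulus then exceeds $\lambda/4$, so $\mu\{t\ne t^\lambda\}\le4V/\lambda$ by (14). By Chebyshev's inequality, the left side of (9) is at most

$$\frac{8V}{\lambda}+\frac{K\lambda VL}{qs^2}.$$

Take $\lambda=s\sqrt{q/L}$. ■

### B. Lower Bounds in Theorems 1 and 2

We use the standard reduction to a Bayes risk [18], with a prior on $u$ that is independent of the pose.

*Lemma 1:* Let $x$ and $Z$ be independent Gaussian images. Let $w_i$ be nonzero orthogonal images such that, for all $i$ and all images $v$,

$$\langle v,w_i\rangle^2\le A_x\operatorname{Var}\langle v,x\rangle,\qquad\langle v,w_i\rangle^2\le A_Z\operatorname{Var}\langle v,Z\rangle.$$

Put $\Delta=\sum_i\|w_i\|^2/(A_x+A_Z)$. Every function $\tilde x$ of $y=x+Z$ satisfies

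$$\mathrm E\|\tilde x-x\|^2\ge\Delta,\qquad\Pr\big(\|\tilde x-x\|^2\ge\Delta/2\big)\ge1/24.$$

*Proof:* The residual $\rho=x-\mathrm E[x\mid y]$ is centered, Gaussian, and independent of $y$. For each $i$ there is a $v$ such that $\langle w_i,\rho\rangle=\langle w_i-v,x\rangle-\langle v,Z\rangle$, up to a constant. The hypotheses and the Cauchy–Schwarz inequality give

$$\|w_i\|^4=\big(\langle w_i-v,w_i\rangle+\langle v,w_i\rangle\big)^2\le(A_x+A_Z)\operatorname{Var}\langle w_i,\rho\rangle.$$

By Bessel's inequality, $\mathrm E\|\rho\|^2\ge\Delta$, which proves the first claim.

Since $\mathrm E\|\rho\|^4\le3(\mathrm E\|\rho\|^2)^2$, the Paley–Zygmund inequality gives $\Pr(\|\rho\|^2\ge\Delta/2)\ge1/12$. The law of $\rho$ is symmetric, and $\max(\|\rho-b\|,\|\rho+b\|)\ge\|\rho\|$ for every $b$. Conditioning on $y$ proves the second claim. ■

Suppose that the lemma applies, with $\Delta\ge\Delta_0$, on a set of poses of probability $p$. Suppose also that the prior gives mass at most $1/48$ to the complement of $\mathcal U_V$. Then

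$$\sup_{u\in\mathcal U_V}\mathrm E\|\tilde x-x\|^2\ge p\Delta_0/96. \tag{18}$$

*Proof of (8):* Let $\Omega=[-4,4]^2$ and $\Phi(p)=e^{-|p_1|-|p_2|}$. Let $k\le n/4$ be a power of two, and let $\mathcal W$ be Gaussian white noise. Take

$$u=\tfrac12+U,\qquad U(p)=a\int_\Omega\Phi(k(p-v))\,\mathcal W(dv). \tag{19}$$

Choose smooth functions $\phi,\phi_0$ with values in $[0,1]$. The first is supported in $(0,1)$ and equals one on $[\frac14,\frac34]$. The second is supported in $(-1,2)$ and equals one on $[0,1]$. Given the pose, define ridges by

$$\tilde w_i\big(z+R_\theta(s,s')\big)=\phi(ks-i)\phi_0(s'),\qquad0\le i<k.$$

They are supported in $\Omega$. Their pixel images $w_i$ are constant along columns, occupy disjoint groups of $n/k$ columns, and satisfy $\sum_i\|w_i\|^2\ge1/2$. For Gaussian offsets, the Cauchy–Schwarz inequality allows $A_Z=n/(k\sigma^2)$.

The operator $\mathcal L=(1-k^{-2}\partial_1^2)(1-k^{-2}\partial_2^2)$ sends $\Phi(k\,\cdot)$ to $4k^{-2}$ times the Dirac mass. Therefore

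$$\tilde w_i=a\int_\Omega\Phi(k(\cdot-v))F_i(v)\,dv,\qquad F_i=\frac{k^2}{4a}\mathcal L\tilde w_i.$$

Here $|F_i|\le Kk^2/a$, on a support of area at most $3/k$. Apply any linear functional of the pixel values to this identity and to (19). The Cauchy–Schwarz inequality in $L^2(\Omega)$ then allows $A_x=Kk^3/a^2$. Hence, at every pose,

$$\Delta\ge K^{-1}\Big(\frac{k^3}{a^2}+\frac{n}{k\sigma^2}\Big)^{-1}. \tag{20}$$

It remains to check membership in $\mathcal U_V$. The weak derivatives $\partial_1\Phi$, $\partial_2\Phi$, and $\partial_1\partial_2\Phi$ all have modulus $\Phi$. So the four Gaussian fields $U$, $k^{-1}\partial_1U$, $k^{-1}\partial_2U$, and $k^{-2}\partial_1\partial_2U$ have variance at most $4(a/k)^2e^{-\operatorname{dist}(p,\Omega)}$ at $p$. In particular, the mean total variation of $U$ is at most $Ka$.

On a square of side $1/k$, $\sup|U|$ is bounded by the sum of the mean moduli of these four fields. This follows from the fundamental theorem of calculus in each variable. Taking fourth powers and summing over squares gives $\mathrm E\sup|U|^4\le Kk^2(a/k)^4$.

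Take $a$ to be a small absolute multiple of $V$, and $k=[(V/\sigma)^{1/2}n^{1/4}]_2$. Markov's inequality gives $\Pr(u\notin\mathcal U_V)\le1/48$ for large $n$. Now (18) and (20) yield (8). ■

For the remaining proofs, let $\mathcal G$ be the set of poses with $|z-(\frac12,\frac12)|\le\frac1{10}$ and $|\theta|\le\frac1{10}$. It has positive probability. On $\mathcal G$, the image center is within $0.18$ of $(1,1)$, so the image covers the disk $D$ of radius $1/4$ about $(1,1)$.

*Proof of the lower bound in Theorem 2:* Put $k=\lfloor n^{1/(3-4\alpha)}\rfloor\le\sqrt n$ and $M=\lfloor bk^{2-2\alpha}\rfloor$, where $b>0$ is a small constant. Place $M$ disks $D_i$ of radius $1/k$ in $D$, with centers at least $4/k$ apart. Take

$$u=\tfrac12+\sum_iH_i\mathbf 1_{D_i},\qquad H_i\sim\mathcal N(0,k/n)\ \text{independent}.$$

The mean total variation is at most $2\pi M/\sqrt{kn}\le2\pi b$, and $\max_i|H_i|\to0$ in probability. Thus $\Pr(u\notin\mathcal U_V)\le1/48$ for small $b$ and large $n$.

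Let $w_i$ be the pixel image of $\mathbf 1_{D_i}$. For large $n$, these images have disjoint supports, and each meets at most $3n/k$ columns. With $\varsigma=\min(\sigma,\omega)$, set

$$Z_{r,c}=\sum_i\nu_{i,c}\,w_i(r,c),\qquad\nu_{i,c}\sim\mathcal N(0,\varsigma^2)\ \text{independent}.$$

Conditions a) and b) of Definition 1 hold. Take $N=Z$. A disk $D_i$ and its translate by a distance $j/n$ differ on an area at most $Kk^{-2}\min(1,jk/n)$. The left side of (3) is therefore at most

$$K\varsigma^2Mk^{-2}\min(1,jk/n)\le Kb\,\omega^2(j/n)^{2\alpha}.$$

Hence $Z\in\mathcal D_\alpha(\sigma,\omega)$ for small $b$.

On $\mathcal G$, we have $\|w_i\|^2\ge k^{-2}$, and Lemma 1 applies with $A_x=n/k$ and $A_Z=3n/(k\varsigma^2)$. It gives $\Delta\ge C^{-1}k^{1-2\alpha}/n\ge C^{-1}n^{-\gamma}$. Conclude by (18). ■

### C. Proof of Proposition 2

Let $k=[n^{1/3}]_2$, and let $\epsilon_i$ be independent uniform signs. In each construction, $b>0$ is small enough, depending only on $V$, that every realization of $u$ lies in $\mathcal U_V$.

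*Linear filters.* Divide $\Omega$ into $k$ equal vertical strips, and choose $v_i$ uniformly in strip $i$, independently. Set

$$u(p)=\tfrac12+b\sum_i\epsilon_i\Phi(k(p-v_i)).$$

The strips have width $8/k$, so the sum is bounded by $K$. Each term has total variation $K/k$. This prior has the same mean and covariance as (19) with $a^2=b^2k/64$. At each pose, the average risk of an affine estimator depends only on these moments. By Lemma 1 and (20), it is at least $C^{-1}(k^2+n/k)^{-1}\ge C^{-1}n^{-2/3}$.

*A testing bound.* The other cases use the following observation. Suppose that we observe $\xi+o\in\mathbb R^n$, where $o$ is the offset vector and

$$\xi=\xi_0+\sum_{i=1}^{k'}\epsilon_i\pi_i,\qquad k'\ge k/K,\qquad C^{-1}\le\sum_c\pi_i(c)^2\le C, \tag{21}$$

with fixed vectors $\pi_i$ of disjoint supports. The signs are observed through independent scalar Gaussian channels of bounded signal-to-noise ratio. Their mean posterior variances are therefore bounded below. Every estimator $\hat\xi$ thus satisfies

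$$\mathrm E\,\frac1n\sum_c(\hat\xi_c-\xi_c)^2\ge C^{-1}k/n\ge C^{-1}n^{-2/3}. \tag{22}$$

*Fixed pose.* Divide the columns into $k$ equal consecutive groups. Let $u=\frac12+b\epsilon_i/k$ on the ground covered by group $i$, and $u=\frac12$ elsewhere. All rows of $y$ coincide. Each row of $x$ has the form (21), with $\sum_c\pi_i(c)^2=b^2n/k^3$. Apply (22).

*Moment matching.* Let $D_i$ be the disk of radius $1/k$ centered at $(1+4i/k,1)$, for $1\le i\le\lfloor k/20\rfloor$. Take $u=\frac12+b\sum_i\epsilon_i\mathbf 1_{D_i}$, and fix a pose in $\mathcal G$.

For large $n$, no column meets two disks. The column variances of $y$ then depend on neither the signs nor the offsets. Disk $i$ changes the column means of $x$ by at most $2b/k$ on at most $3n/k$ columns, and by at least $b/k$ on at least $n/k$ columns. These means therefore have the form (21).

The column means of a moment-matching estimate are functions of $\xi+o$. Their mean square error is a lower bound for the image error. Apply (22) and integrate over $\mathcal G$.

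*Quantile matching.* With the same disks, add a ramp:

$$u(p)=\tfrac12+b\Big(p_2\mathbf 1_\Omega(p)+2\sum_i\epsilon_i\mathbf 1_{D_i}(p)\Big).$$

On $\mathcal G$, the ramp increases by $b\cos\theta/n$ per row, and the disks meet only rows beyond $n/4$. Fix a rank $j\in[n/8,n/4)$, counted from zero. Consider a column in which $N_0$ pixels lie inside $D_i$ and $N_1$ pixels meet it.

If $\epsilon_i=1$, the value of rank $j$ is the ramp value in row $j$. If $\epsilon_i=-1$, the $N_0$ interior pixels fall below the whole ramp, and at most $N_1$ pixels are lowered. The value of rank $j$ then lies between the ramp values in rows $j-N_1$ and $j-N_0$.

For large $n$, the two cases differ by at most $3b/k$ on at most $3n/k$ columns, and by at least $b/(2k)$ on at least $n/k$ columns. The values of rank $j$ in $x$ thus form a vector $\xi$ of the form (21). Offsets preserve ranks within a column, so the corresponding values in $y$ are $\xi+o$. Apply (22) to each of the $n/8$ ranks, and integrate over $\mathcal G$. ■
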